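\documentclass[12pt]{llncs}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\newcommand{\PLS}{\texttt{PLS}}
\newcommand{\is}{\textsc{IS}}
\newcommand{\lmc}{\textsc{LocalMaxCut}}
\newcommand{\cut}{\mathrm{cut}}

\title{Individual stability in symmetric additively-separable hedonic games is PLS-complete when the friendships form a forest plus one player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of finding an individually stable outcome in a symmetric additively-separable hedonic game. Gairing and Savani proved that this problem is \PLS-complete. We ask how far their result can be strengthened by restricting the friendship graph, which consists of the edges of positive weight, while the negative edges remain arbitrary. The problem is known to be easy when this graph is a forest. We show that it is \PLS-complete when deleting a single player leaves a forest. In particular, it is \PLS-complete for friendship graphs of treewidth two, and this bound is best possible unless all of \PLS\ can be solved in polynomial time. It is also \PLS-complete when seven players cover all friendships. On the positive side, we give polynomial-time algorithms when two players cover all friendships, and when every block of the friendship graph has a bounded number of independent cycles. The latter case includes cactus graphs and forests with any fixed number of additional edges.
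\end{abstract}

\section{Introduction}

In a hedonic game~\cite{DG80}, players split into coalitions, and each player judges the result by the membership of her own coalition. An outcome is \emph{individually stable}~\cite{BJ02} if no player can gain by moving to a coalition whose members all accept her. For symmetric additively-separable preferences such an outcome always exists, but Gairing and Savani~\cite{GS19} proved that finding one is \PLS-complete.

Their proof passes through a restriction on dislike: it starts from party affiliation games in which every player has at most one enemy. In this paper, we restrict the friendships instead. Under individual stability the two relations play different roles. An enemy can veto an entrant however weak the dislike is, while only a friend gives the entrant a reason to come. If the friendships form a forest, the problem is easy whatever the enmities are (cf.~\cite{IE16}). We show that one additional player makes it \PLS-complete, whereas it stays easy under any fixed number of additional friendships.

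\subsection{The model}

A game is an undirected graph $G=(V,E,w)$ with non-zero integer edge weights, written in binary. The nodes are the players. We put $w(i,j)=0$ for non-edges and $w(i,C)=\sum_{j\in C\setminus\{i\}}w(i,j)$. Two players are \emph{friends} if their edge is positive and \emph{enemies} if it is negative. The \emph{friendship graph} $G^+$ consists of all players and the positive edges. A set of players is \emph{enemy-free} if no two of its members are enemies.

An \emph{outcome} is a partition $p$ of $V$. Player $i$ belongs to the coalition $p(i)$ and has utility $w(i,p(i))$. A deviation of $i$ to another coalition $C$, possibly empty, is \emph{feasible} if
\begin{itemize}
\item $w(i,C)>w(i,p(i))$, and
\item $C$ contains no enemy of $i$.
\end{itemize}
An outcome without feasible deviations is \emph{individually stable}, or \emph{stable} for short. These are the veto-in stable outcomes of~\cite{GS19}.

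\subsection{An example}

Take four players with
\[
w(a,b)=3,\quad w(b,c)=w(b,d)=2,\quad w(c,d)=1,\quad w(a,c)=w(a,d)=-1.
\]
The friendship graph is a triangle with one pendant edge. In the outcome $\{\{a,b\},\{c,d\}\}$, player $b$ is with her best friend, but she still has a feasible deviation, because the other coalition contains two of her friends. This effect needs a cycle, since in a forest a player has at most one friend in any connected set that does not contain her. The resulting outcome $\{\{a\},\{b,c,d\}\}$ is stable. Player $a$ would like to follow $b$, but she is vetoed.

\subsection{Justification of the restriction}

If the whole graph $G$ has bounded treewidth, then dynamic programming finds an outcome of maximum total utility~\cite{VPJ12}, and such an outcome is stable. This assumption, however, forces almost all pairs of players to be indifferent to each other. Restricting only $G^+$ describes players who cooperate along a sparse network but may object to anybody. Maximizing total utility is then NP-hard even if $G^+$ is a star, since strong enmities among the leaves encode the independent set problem. So the question is whether stability is easier to achieve than optimality.

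\subsection{Local search and computational problems}

The problem \is\ is to find a stable outcome of a given game. Every feasible deviation increases the total weight of the edges inside coalitions, so \is\ belongs to the local search class \PLS~\cite{JPY88}. To prove it \PLS-complete, we map instances of a \PLS-complete problem to games, and map stable outcomes back to local optima, both in polynomial time.

We start from \lmc. Here the input is a graph with positive integer edge weights, and the task is to find a cut whose weight cannot be increased by moving one node. We use the theorem of Els\"asser and Tscheuschner~\cite{ET11} that \lmc\ is \PLS-complete on graphs of maximum degree five.

\subsection{Our results}

Our main result is that \is\ is \PLS-complete when deleting one player turns $G^+$ into a forest of bounded height (Theorem~\ref{t:apex}). Such graphs have treewidth at most two, so they are planar and have no $K_4$ minor.

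In contrast, \is\ can be solved in polynomial time if every block of $G^+$ has a bounded number of independent cycles (Theorem~\ref{t:blocks}). This covers graphs that become forests after deleting a fixed number of edges. It also covers cactus graphs, whose blocks are edges and cycles. These are the graphs with no $K_4-e$ minor.

Finally, we consider games in which a few players are involved in all friendships, that is, $G^+$ has a small vertex cover. We give a polynomial-time algorithm for covers of size two (Proposition~\ref{p:two}) and prove \PLS-completeness for covers of size seven (Theorem~\ref{t:seven}). We do not settle the sizes in between.

Figure~\ref{f:table} summarizes these results. Nash-stable outcomes are individually stable, and so are the vote-in stable outcomes of~\cite{GS19} for any threshold. Hence both hardness results also hold for those requirements.

\begin{figure}
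\centering
\begin{tabular}{|l||c|c|}
\hline
Restriction on $G^+$ & polynomial time & \PLS-complete\\
\hline\hline
treewidth & $1$ & $2$ (Theorem~\ref{t:apex})\\
\hline
nodes deleted to get a forest & $0$ & $1$ (Theorem~\ref{t:apex})\\
\hline
edges deleted to get a forest & any constant (Theorem~\ref{t:blocks}) & \\
\hline
excluded minor & $K_4-e$ (Theorem~\ref{t:blocks}) & $K_4$ (Theorem~\ref{t:apex})\\
\hline
size of a vertex cover & $2$ (Proposition~\ref{p:two}) & $7$ (Theorem~\ref{t:seven})\\
\hline
\end{tabular}
\caption{The complexity of \is. Negative edges are unrestricted throughout.}
\label{f:table}
\end{figure}

\subsection{Related work}

Apart from~\cite{GS19}, the closest work is that of Igarashi and Elkind~\cite{IE16}, who require coalitions to be connected in a communication graph. Building on Demange~\cite{Dem04}, they show how to find an individually stable outcome on a forest, in polynomial time for additively-separable preferences. They also show that finding a Nash-stable outcome of a symmetric game is \PLS-complete already on a star. That result does not carry over to individual stability, for which stars are easy. Corollary~\ref{c:comm} shows that, in their model too, individual stability becomes hard at treewidth two. Fanelli et al.~\cite{FGIM24} study the convergence of deviations in the same model.

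Hanaka et al.~\cite{HKMO19} prove that Nash stability is \PLS-complete for symmetric games of maximum degree seven. Hanaka and Lampis~\cite{HL22} study the existence of Nash-stable outcomes under bounded treewidth when preferences need not be symmetric. For valued constraint problems, Cohen et al.~\cite{CJK26} show that constraints on one additional variable can create exponentially long ascents. We know of no earlier hardness result for \is\ with friendship graphs of bounded treewidth.

Our reductions use several established ideas. Two copies of a solution that take turns improving on each other go back to Krentel~\cite{Kre89} and Sch\"affer and Yannakakis~\cite{SY91}. Our anchors are a version of the supernodes of~\cite{GS19}. Encoding consistent local assignments as independent sets is standard, see for example~\cite{FGLSS96}. What is new is the way in which the next solution is assembled using so few friendships. The algorithm of Theorem~\ref{t:blocks} extends the bottom-up guarantees of~\cite{Dem04,IE16} from edges to blocks.

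\subsection{Outline of the paper}

Section~\ref{s:frame} sets up the part that is common to both reductions. Section~\ref{s:apex} proves the main result. Section~\ref{s:blocks} gives the algorithm for blocks with few cycles, and Section~\ref{s:cover} treats small vertex covers. Section~\ref{s:open} lists open problems.

\section{Representing cuts by coalitions}
\label{s:frame}

Fix an instance of \lmc\ with nodes $1,\dots,n$ and maximum degree five. A cut is a vector $x\in\{0,1\}^n$, and its weight is $\cut(x)$. Call a node \emph{unhappy} if moving it increases the weight.

Let $F(x)$ arise from $x$ by moving every unhappy node that has no unhappy neighbour of smaller index. The moved nodes are pairwise non-adjacent, and they include the unhappy node of smallest index, if there is one. Therefore
\begin{equation}
\label{e:local}
\cut(F(x))\le \cut(x)\quad\Longrightarrow\quad x\text{ is locally optimal.}
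\end{equation}
Let $N_j$ be the set of nodes at distance at most two from $j$. Then $|N_j|\le 26$, and $F(x)_j$ depends only on the restriction of $x$ to $N_j$.

\paragraph{Tiles.}
We use a set $Q$ of $O(n)$ \emph{tiles}, which are of two kinds.
\begin{itemize}
\item A \emph{bit} is a pair $r=(j,s)$ with $s\in\{0,1\}$. We put $L(r)=\{r\}$.
\item A \emph{window} is a pair $r=[j,\alpha]$ with $\alpha\in\{0,1\}^{N_j}$. We put $L(r)=\{(i,\alpha_i)\mid i\in N_j\}$.
\end{itemize}
A tile $r$ and a bit $(i,1-s)$ \emph{conflict} if $(i,s)\in L(r)$. There are no other conflicts; in particular, two windows never conflict. For a cut $x$, let
\[
\sigma(x)=\{r\in Q\mid x_i=s\text{ for all }(i,s)\in L(r)\}.
\]
This set is conflict-free and consists of one bit and one window for each node.

Let $R$ be an integer larger than twice the total edge weight of the instance. The \emph{value} $c(r)$ of a window $r=[j,\alpha]$ is $R$ plus the weight of the edges at $j$ that $\alpha$ cuts. Every bit has value $R'$, an integer larger than the total value of all windows. The value of a set of tiles is the sum of their values. Put $\theta=n(R+R')$, so that
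\begin{equation}
\label{e:value}
c(\sigma(x))=\theta+2\,\cut(x).
\end{equation}

\begin{lemma}
\label{l:tiles}
Every conflict-free set $S\subseteq Q$ with $c(S)\ge\theta$ equals $\sigma(x)$ for some cut~$x$.
\end{lemma}

\begin{proof}
The set $S$ has at most one bit for each node. With fewer than $n$ bits its value would be below $nR'$. So its bits define a cut $x$, and $S\subseteq\sigma(x)$ because $S$ is conflict-free. If a window of $\sigma(x)$ were missing, then $c(S)\le\theta+2\,\cut(x)-R<\theta$.
\end{proof}

For a bit $(i,s)$, let $T(i,s)$ be the set of windows $[i,\alpha]$ for which $\alpha$ forces $F(x)_i=s$. For a tile $r$, let $\overline T(r)$ be the union of the sets $T(i,1-s)$ over $(i,s)\in L(r)$. Since $\sigma(x)$ contains exactly one window for each node, we have
\begin{align}
r\in\sigma(F(x))&\iff \sigma(x)\cap T(\ell)\ne\emptyset\ \text{ for all }\ell\in L(r),\label{e:meet}\\
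r\in\sigma(F(x))&\iff \sigma(x)\cap\overline T(r)=\emptyset.\label{e:avoid}
\end{align}

\paragraph{Anchors.}
In both of our games, every negative edge has weight $-M$, where $M$ exceeds the total weight of the positive edges. A player who is with an enemy then prefers to be alone, so all coalitions of a stable outcome are enemy-free.

Some players are \emph{anchors}, and any two anchors are enemies. Every other player has a \emph{list} of anchors and is an enemy of exactly those anchors that are not on it. Thus, in a stable outcome, the anchors lie in distinct coalitions, and a player can be with an anchor only if it is on her list.

\paragraph{The pointer.}
Both games contain the following players.
\begin{itemize}
\item Three anchors $z_0$, $z_1$ and $z_*$.
\item A \emph{tile player} $y^\kappa_r$ for each \emph{type} $\kappa\in\{0,1\}$ and each $r\in Q$. Her list contains $z_\kappa$, but neither $z_{1-\kappa}$ nor $z_*$. Two tile players are enemies if and only if they have the same type and their tiles conflict.
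\item A set of \emph{helpers}, which differs between the two games.
\item The \emph{pointer} $d$, with list $\{z_0,z_1,z_*\}$. All her enemies are anchors. Her friends are the anchors on her list, the tile players and the helpers.
\end{itemize}
Let $\Lambda$ be the total weight of the edges from $d$ to the helpers, and let $U=2\Lambda+2$. We set
\begin{gather*}
w(d,y^\kappa_r)=U c(r),\qquad w(d,z_0)=w(d,z_1)=W,\\
w(d,z_*)=W+U\theta-\Lambda-1,
\end{gather*}
where $W$ exceeds the total weight of all positive edges at tile players and helpers.

The pointer is meant to sit with the tiles of the current cut, while the tiles of the next cut gather at the other anchor. The anchor $z_*$ lets her restart from the all-zero cut $\mathbf 0$ if her tiles do not describe a cut.

\begin{lemma}
\label{l:pointer}
Let $p$ be stable and $D=p(d)$. Then one of the following holds.
\begin{itemize}
\item[(a)] $D=p(z_\kappa)$ for some $\kappa\in\{0,1\}$, and there is a cut $x$ such that the tile players in $D$ are exactly the $y^\kappa_r$ with $r\in\sigma(x)$.
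\item[(b)] $D=p(z_*)$, and $D$ contains no tile player.
\end{itemize}
\end{lemma}

\begin{proof}
The pointer has no enemy in $p(z_0)$, $p(z_1)$ or $p(z_*)$. She gets at least $W$ in each of them and less than $W$ elsewhere, so $D$ is one of the three. If $D=p(z_*)$, the lists give (b).

Otherwise $D=p(z_\kappa)$. Its tile players have type $\kappa$, and their tiles form a conflict-free set $S$. Since $d$ does not move to $p(z_*)$,
\[
W+Uc(S)+\Lambda\ \ge\ W+U\theta-\Lambda-1 .
\]
Hence $U(\theta-c(S))\le 2\Lambda+1<U$. By integrality $c(S)\ge\theta$, and Lemma~\ref{l:tiles} gives~(a).
\end{proof}

We define the \emph{target} $(\lambda,\tau)$ of a stable outcome to be $(1-\kappa,\sigma(F(x)))$ in case~(a) and $(0,\sigma(\mathbf 0))$ in case~(b). We write $Z=p(z_\lambda)$. In both cases $Z\ne D$, and $D$ contains no tile player of type $\lambda$. We say that the target is \emph{assembled} if $y^\lambda_r\in Z$ for all $r\in\tau$.

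\begin{lemma}
\label{l:assembled}
If the target of a stable outcome is assembled, then case~(a) holds and $x$ is locally optimal.
\end{lemma}

\begin{proof}
The pointer can get at least $W+Uc(\tau)\ge W+U\theta$ by moving to $Z$. In case~(b) her utility is at most $W+U\theta-1$, contradicting stability. In case~(a) it is at most $W+Uc(\sigma(x))+\Lambda$. Since $U>\Lambda$, stability gives $c(\sigma(F(x)))\le c(\sigma(x))$. Now apply \eqref{e:value} and \eqref{e:local}.
\end{proof}

The cut $x$ can be read off from $D$. So, to obtain a \PLS-reduction, it suffices to complete the game in polynomial time in such a way that the target of every stable outcome is assembled.

\section{Key result: hardness for a forest plus one player}
\label{s:apex}

The difficulty is that a veto can keep a player out of a coalition but cannot expel her. A wrong tile player who is already in $Z$ might block the right ones forever. We therefore connect each tile player to her anchor $z_\kappa$ by a private path of helpers. If the tile is wrong, the pointer draws one of these helpers away. The rest of the path then has no reason to stay and leaves voluntarily.

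\begin{theorem}
\label{t:apex}
\is\ is \PLS-complete, even for games in which deleting one player turns the friendship graph into a forest of height at most $28$.
\end{theorem}

\begin{proof}
We complete the game of Section~\ref{s:frame}.

\paragraph{Players.}
Let $\kappa\in\{0,1\}$ and $r\in Q$, and write $L(r)=\{\ell_1,\dots,\ell_k\}$, where $k\le26$. The \emph{leg} $(\kappa,r)$ is a path
\[
z_\kappa=v_0,\ v_1,\ \dots,\ v_k,\ v_{k+1}=y^\kappa_r .
\]
The players $v_1,\dots,v_k$ are new. We call them \emph{readers}, and they are the helpers of this game. We call $v_1,\dots,v_{k+1}$ \emph{leg players} of type $\kappa$, and $v_{i-1}$ the \emph{parent} of $v_i$. Each leg player $v$ has a new anchor $\hat v$ of her own. She is \emph{at home} if $p(v)=p(\hat v)$.

\paragraph{Friends.}
For $1\le i\le k+1$ we set
\[
w(v_{i-1},v_i)=56-2i,\qquad w(v_i,\hat v_i)=55-2i .
\]
These weights are positive. Every reader has an edge of weight $200$ to $d$.

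\paragraph{Enemies.}
The list of the tile player $v_{k+1}$ is $\{z_\kappa,\hat v_{k+1}\}$. The list of a reader $v_i$ consists of $z_0$, $z_1$ and $\hat v_i$, together with $z_*$ if $r\notin\sigma(\mathbf 0)$. In addition, the reader $v_i$ is an enemy of $y^{1-\kappa}_q$ for every $q\in T(\ell_i)$.

\medskip
This completes the construction, which takes polynomial time. Deleting $d$ from $G^+$ leaves the isolated node $z_*$ and two trees of height at most $28$, rooted at $z_0$ and $z_1$. For the next two lemmas, fix a stable outcome $p$, with $D$, $Z$ and $(\lambda,\tau)$ as in Section~\ref{s:frame}.

\begin{lemma}
\label{l:legs}
Every leg player is at home, in $D$, or with her parent. If a leg player of type $\kappa$ is neither at home nor in $D$, then she and all earlier players of her leg are in $p(z_\kappa)$.
\end{lemma}

\begin{proof}
Everybody other than $v_i$ is an enemy of $\hat v_i$. So $v_i$ is never vetoed from going home, where she gets exactly $55-2i$. If she is with none of $\hat v_i$, $d$ and $v_{i-1}$, then she gets at most $54-2i$, contradicting stability. This proves the first claim.

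If $v_i$ is neither at home nor in $D$, then she is with her parent, who is thus not in $D$. For $i>1$ the parent is not at home either, because $v_i$ is an enemy of $\hat v_{i-1}$. The second claim follows by induction on $i$.
\end{proof}

\begin{lemma}
\label{l:readers}
The leg $(\lambda,r)$ has no reader in $D$ if and only if $r\in\tau$.
\end{lemma}

\begin{proof}
The positive edges of a reader to players other than $d$ have total weight at most $54+53+52<200$. Hence she is in $D$ if and only if she has no enemy in $D$.

In case~(a) of Lemma~\ref{l:pointer}, the reader $v_i$ has an enemy in $D$ exactly when $\sigma(x)$ meets $T(\ell_i)$, and the claim follows from~\eqref{e:meet}. In case~(b), her only possible enemy in $D$ is $z_*$, and $z_*$ is her enemy exactly when $r\in\sigma(\mathbf 0)=\tau$.
\end{proof}

We now show that the target is assembled. By Lemma~\ref{l:legs}, the coalition $Z$ consists of $z_\lambda$ and leg players of type $\lambda$. By the same lemma, if $y^\lambda_q\in Z$ then all readers of her leg are in $Z$, and so $q\in\tau$ by Lemma~\ref{l:readers}.

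Let $r\in\tau$. No player of the leg $(\lambda,r)$ has an enemy in $Z$. For the readers, this holds because $Z$ contains no tile player of type $1-\lambda$. For $y^\lambda_r$, it holds because $\tau$ is conflict-free. Moreover, no player of this leg is in $D$, by Lemma~\ref{l:readers} and the list of $y^\lambda_r$.

We have $v_0\in Z$. Suppose that $v_{i-1}\in Z$. By Lemma~\ref{l:legs}, player $v_i$ is at home or in $Z$. At home she gets $55-2i$, while $Z$ offers at least $56-2i$ and does not veto her. So $v_i\in Z$. By induction, $y^\lambda_r\in Z$.

Thus the target is assembled, and Lemma~\ref{l:assembled} completes the proof of Theorem~\ref{t:apex}.
\end{proof}

In the model of~\cite{IE16}, all coalitions must be connected in a given communication graph, and a deviation of $i$ to $C$ counts only if $C\cup\{i\}$ is connected.

\begin{corollary}
\label{c:comm}
Finding an individually stable outcome of a symmetric additively-separable game with a communication graph is \PLS-hard, even if deleting one node turns that graph into a forest.
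\end{corollary}

\begin{proof}
Use the game above with communication graph $G^+$. A stable outcome in the restricted sense exists, since splitting coalitions into their components does not lower the total utility, so some maximizer has connected coalitions.

Every such outcome is also stable in our sense. Indeed, a feasible deviation to a coalition containing a friend counts in the restricted model. If a player gains by joining a coalition without friends, then she also gains by being alone, and this deviation counts as well.
\end{proof}

\section{Few cycles in every block}
\label{s:blocks}

A \emph{block} of a graph is a maximal 2-connected subgraph or a bridge. Its \emph{cycle rank}, the number of its independent cycles, is its number of edges minus its number of nodes plus one.

As noted above, we cannot afford to maximize total utility. Instead we optimize within one block at a time, and summarize everything below a player by a single outside option. The value of this option is her marginal contribution to a block below her. This value bounds what she can gain by a deviation within any such block, even after the block has been rearranged to suit her coalition.

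\begin{theorem}
\label{t:blocks}
For every fixed $k\ge1$, \is\ can be solved in polynomial time for games in which every block of the friendship graph has cycle rank at most $k$. The algorithm uses $|V|^{O(k)}$ arithmetic operations.
\end{theorem}

\begin{proof}
We construct enemy-free coalitions. In such an outcome all utilities are non-negative, so a feasible deviation must lead to a coalition containing a friend. We may therefore treat the components of $G^+$ separately.

Assume that $G^+$ is connected, and choose a root. The \emph{top} of a block is its node closest to the root, and its other nodes are its \emph{lower} nodes. The blocks with top $v$ are the \emph{child blocks} of $v$. Every player other than the root is a lower node of exactly one block, her \emph{parent block}.

\paragraph{Bottom-up phase.}
For every player $v$ we compute a number $o(v)\ge0$ and an enemy-free set $A(v)$, consisting of $v$ and some players below her. If $v$ has no child block, then $o(v)=0$ and $A(v)=\{v\}$.

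Suppose that these data are known for the lower nodes of a block $B$. An \emph{arrangement} of $B$ is a partition of its nodes into enemy-free \emph{parts}, together with a choice of at most one \emph{leader} in each part. A leader $u$ of a part $Y$ must be a lower node, and $Y\cup A(u)$ must be enemy-free. The \emph{score} of an arrangement is the total weight of the edges inside its parts, plus $o(u)$ for every leader $u$.

Let $S_1(B)$ be the maximum score, and let $S_0(B)$ be the maximum score when the top forms a part by itself. For a player $v$ with child blocks, put
\[
o(v)=\max\{S_1(B)-S_0(B)\mid B\text{ is a child block of }v\}.
\]
Let $B_v$ attain this maximum, and let $P_v$ be an arrangement of $B_v$ with score $S_1(B_v)$. Let $A(v)$ be the part of $v$ in $P_v$, together with $A(u)$ if this part has a leader $u$.

\paragraph{Top-down phase.}
Declare the root $\rho$ a leader and create the coalition $A(\rho)$. Process the blocks one at a time from the root downwards. For a block $B$ with top $v$, choose an arrangement as follows.
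\begin{enumerate}
\item If $v$ is a leader and $B=B_v$, choose $P_v$.
\item Otherwise, let $C$ be the current coalition of $v$. Choose an arrangement of maximum score among those in which the part $Y$ of $v$ has no leader and $Y\cup C$ is enemy-free. Add $Y$ to $C$.
\end{enumerate}
In both cases, the leaders of the chosen arrangement are declared leaders. Every part not containing $v$ founds a new coalition, which also receives $A(u)$ if the part has a leader $u$.

By induction, when a player $u$ is declared a leader, her coalition contains $A(u)$, and no other player below her has been placed. In particular, in case~1 the part of $v$ is already in the coalition of $v$. When a player is not declared a leader, no player below her has been placed. So the procedure yields an outcome. Coalitions only grow and remain enemy-free. Note also that the chosen arrangement of $B$ always has score at least $S_0(B)$.

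\paragraph{Stability.}
Fix a player $v$. For a block $B$ containing $v$, let $u_B$ be the weight from $v$ to her own part in $B$. Consider the parts that do not contain $v$, in all blocks that contain $v$. Each of them founded its own coalition, except possibly the part containing the top of her parent block, whose coalition was founded earlier. So they lie in distinct coalitions, none of which is $p(v)$.

It follows that the utility of $v$ is $\sum_B u_B$. It also follows that a feasible deviation would give her exactly $w(v,Y)$, for a single such part $Y$.

We need two bounds on $o(v)$.
\begin{itemize}
\item[(i)] If $v$ is a leader with a child block, then $u_{B_v}\ge o(v)$. Indeed, separating $v$ from her part in $P_v$ shows that $S_1(B_v)-u_{B_v}\le S_0(B_v)$.
\item[(ii)] If $v$ is not a leader and $B$ is her parent block, then $u_B\ge o(v)$. Otherwise, making $v$ the leader of a new part $\{v\}$ would improve the arrangement chosen for $B$, and would respect the conditions of case~2.
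\end{itemize}

Now let $Y$ be a part of a block $B$ with $v\in B\setminus Y$, and suppose that the coalition containing $Y$ has no enemy of $v$. This coalition contains $A(u)$ if $Y$ has a leader $u$. Hence moving $v$ into $Y$, not as a leader, gives another arrangement of $B$. We show that $w(v,Y)$ is at most the utility of $v$.

\smallskip\noindent
\underline{$B$ is the parent block of $v$.}
If $B$ was processed under case~2, then the new arrangement still satisfies its conditions, because coalitions only grow. So in either case the score does not increase. This gives $w(v,Y)\le u_B$ if $v$ is not a leader, and $w(v,Y)\le u_B+o(v)$ if she is. In the latter case, either $o(v)=0$ or (i) applies.

\smallskip\noindent
\underline{$v$ is a leader and $B=B_v$.}
The arrangement $P_v$ has maximum score, so $w(v,Y)\le u_B$.

\smallskip\noindent
\underline{$B$ is any other child block of $v$.}
The old score is at least $S_0(B)$ and the new score is at most $S_1(B)$. Hence $w(v,Y)\le u_B+o(v)$. By (i) or (ii), player $v$ receives at least $o(v)$ from a block other than $B$.

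\smallskip
So the outcome is stable.

\paragraph{Running time.}
We solve at most three optimization problems for each block, and they are trivial for a bridge. Splitting a part into its connected components in $G^+$ preserves the score and all conditions. So we need only consider connected parts.

In a 2-connected block of cycle rank at most $k$, mark the top and all nodes of degree at least three. There are at most $2k-1$ marked nodes, and deleting them leaves at most $3k-2$ paths. The parts containing marked nodes are determined by a partition of the marked nodes and by an initial and a final segment of each path. Each segment belongs to the part of the adjacent marked node. We enumerate these choices and the leaders of these parts, which gives $|V|^{O(k)}$ cases.

The remaining parts are intervals in the middle segments of the paths. Whether an interval is allowed, and its best score, do not depend on the other parts. So each middle segment is solved by dynamic programming over its prefixes. Finally, the argument for (i) bounds every $o(v)$ by the total positive weight at $v$, so all numbers have polynomial length.
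\end{proof}

\section{Small vertex covers}
\label{s:cover}

In the games of Theorem~\ref{t:apex}, the pointer and the anchor $z_\kappa$ are joined by many paths. The next proposition shows that many paths between two players do not by themselves cause hardness, as it applies to the friendship graph $K_{2,n}$.

\begin{proposition}
\label{p:two}
\is\ can be solved in polynomial time if the friendship graph has a vertex cover of size two.
\end{proposition}

\begin{proof}
Let $\{a,b\}$ be the cover, and call the other players \emph{ordinary}. If no ordinary player has a friend, use Theorem~\ref{t:blocks}. Otherwise we may assume that a heaviest positive edge at an ordinary player is $\{a,v_0\}$. To \emph{offer} a player to a coalition means to add her if she has no enemy in it. Start with $A=\{a,v_0\}$ and $B=\{b\}$, and proceed as follows.
\begin{enumerate}
\item Offer to $A$ each unplaced ordinary friend $v$ of $a$ with $w(v,a)\ge w(v,b)$.
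\item Offer to $B$ each unplaced ordinary friend of $b$, heaviest edge to $b$ first.
\item Offer to $A$ each unplaced ordinary friend of $a$.
\end{enumerate}
The remaining players form singletons.

An ordinary player who would gain by moving to $A$ or $B$ has already been rejected by that coalition, so she has no feasible deviation. Neither $a$ nor $b$ gains by joining an ordinary singleton, by the choice of $v_0$ and the order in step~2. So the outcome is stable unless one of the following cases applies.
\begin{itemize}
\item[(i)] Player $b$ has a feasible deviation to $A$. Perform it, and split $B\setminus\{b\}$ into singletons.
\item[(ii)] Case (i) does not apply, and $a$ has a feasible deviation to $B$. Perform it, and keep $A\setminus\{a\}$ together.
\end{itemize}
In both cases $a$ and $b$ now share a coalition $C$. Offer to $C$ every friend of $a$ or $b$ who is outside $C$. Afterwards no ordinary player has a feasible deviation, and the utilities of $a$ and $b$ are at least their old values.

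In case (i), all players outside $C$ are singletons. Player $a$ is still with $v_0$. The old utility of $b$ is at least her weight to any of these singletons. So the outcome is stable.

In case (ii), we need only consider deviations to what remains of $A\setminus\{a\}$. This set is worth at most her old utility to $a$. If $A$ contained an enemy of $b$, then this enemy is ordinary, has not joined $C$, and still vetoes $b$. Otherwise $w(b,A)$ is at most the old utility of $b$, since case~(i) did not apply, and no subset of $A$ is worth more to her. Again the outcome is stable.
\end{proof}

With a bounded vertex cover, tile players cannot have private paths. Instead, all tile players of one type will be attracted by a common \emph{host}, and each wrong tile player will be kept out by a \emph{guard}. The host counts the guards. If one is missing, the host leaves, the tile players leave as well, and the guard can return.

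\begin{theorem}
\label{t:seven}
\is\ is \PLS-complete, even for games whose friendship graph has a vertex cover of size seven.
\end{theorem}

\begin{proof}
We complete the game of Section~\ref{s:frame} in a different way. Put $\Gamma=4|Q|+2$ and $m=|Q|-2n$. Thus $m$ is the number of tiles outside any set $\sigma(x)$.

\paragraph{Players.}
We add four anchors $a_0,a_1,b_0,b_1$, two hosts $h_0,h_1$, and a guard $g^\kappa_r$ for each type $\kappa$ and tile $r$. The guards are the helpers of this game.

We call $b_0$ and $b_1$ \emph{bins} and assign them to players as follows. For a bit $r=(j,s)$, the bin of $y^\kappa_r$ is $b_s$ and the bin of $g^\kappa_r$ is $b_{1-s}$. For a window $r$, the bin of $g^\kappa_r$ is $b_0$, and $y^\kappa_r$ has no bin.

\paragraph{Friends.}
Every player with a bin has an edge of weight $1$ to it. In addition,
\begin{gather*}
w(g^\kappa_r,h_\kappa)=\Gamma,\qquad w(g^\kappa_r,z_\kappa)=2\Gamma,\qquad w(g^\kappa_r,d)=4\Gamma,\\
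w(h_\kappa,y^\kappa_r)=2,\qquad w(h_\kappa,z_\kappa)=W,\qquad w(h_\kappa,a_\kappa)=W+m\Gamma-\Gamma/2 .
\end{gather*}

\paragraph{Enemies.}
The list of $h_\kappa$ is $\{z_\kappa,a_\kappa\}$. The list of $y^\kappa_r$ is $\{z_\kappa,a_\kappa\}$ if $r$ is a window, and consists of $z_\kappa$ and her bin if $r$ is a bit. The list of $g^\kappa_r$ consists of $z_0$, $z_1$ and her bin, together with $z_*$ if $r\in\sigma(\mathbf 0)$. In addition, $g^\kappa_r$ is an enemy of $y^\kappa_r$, and of $y^{1-\kappa}_q$ for every $q\in\overline T(r)$.

\medskip
The construction takes polynomial time, and every positive edge has an end in
\[
\{d,\ z_0,\ z_1,\ h_0,\ h_1,\ b_0,\ b_1\}.
\]

Fix a stable outcome $p$, with $D$, $Z$ and $(\lambda,\tau)$ as in Section~\ref{s:frame}. Since $\overline T(r)$ consists of windows, no two players with the same bin are enemies. So a player with a bin is never vetoed from joining it, and has utility at least $1$.

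The host $h_\kappa$ has no enemy in $p(z_\kappa)$ or $p(a_\kappa)$, and by the choice of $W$ she is in one of them. Her edges to tile players have total weight $2|Q|<\Gamma/2$, and $p(a_\kappa)$ contains no guard. Therefore
\begin{equation}
\label{e:host}
h_\lambda\in Z\iff Z\text{ contains at least }m\text{ guards of type }\lambda .
\end{equation}
We proceed in four steps.

\smallskip\noindent
\emph{Step 1: $Z$ contains no tile player or guard of type $1-\lambda$.}
The tile players are excluded by their lists. A guard of type $1-\lambda$ has no friend in $Z$, so she would have utility $0$ there.

\smallskip\noindent
\emph{Step 2: $g^\lambda_r\in D$ if and only if $r\in\tau$.}
The positive edges of a guard to players other than $d$ have total weight $3\Gamma+1<4\Gamma$. So she is in $D$ if and only if she has no enemy there. Recall that $y^\lambda_r\notin D$. In case~(a) of Lemma~\ref{l:pointer} the claim now follows from~\eqref{e:avoid}, and in case~(b) it follows from her list.

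\smallskip\noindent
\emph{Step 3: $h_\lambda\in Z$.}
Suppose instead that $h_\lambda\in p(a_\lambda)$. Then any $y^\lambda_r\in Z$ has utility $0$. If $r$ is a bit, this is impossible because she has a bin. If $r$ is a window, she can join $p(a_\lambda)$ and get $2$. Indeed, besides $a_\lambda$ and $h_\lambda$, that coalition contains only tile players of windows, and windows do not conflict. Hence $Z$ contains no tile player.

Now consider a guard $g^\lambda_r$ with $r\notin\tau$. She has no enemy in $Z$, and she is not in $D$ by Step~2. She gets at least $2\Gamma$ in $Z$ and at most $\Gamma+1$ outside $D\cup Z$. So all $m$ of these guards are in $Z$, contradicting~\eqref{e:host}.

\smallskip\noindent
\emph{Step 4: the target is assembled.}
By Step~3 and~\eqref{e:host}, the coalition $Z$ contains at least $m$ guards of type $\lambda$. By Step~2, they are exactly the $g^\lambda_q$ with $q\notin\tau$. Consequently, every tile player in $Z$ has her tile in $\tau$.

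Let $r\in\tau$. Then $y^\lambda_r$ has no enemy in $Z$, because her guard is in $D$, the guards of the other type are absent, and $\tau$ is conflict-free. She is not in $D$. She gets $2$ in $Z$ and at most $1$ outside $D\cup Z$, so she is in $Z$.

\smallskip
The theorem now follows from Lemma~\ref{l:assembled}.
\end{proof}

\section{Open problems}
\label{s:open}

We have shown that \is\ becomes \PLS-complete when one player is added to a forest of friendships, while it remains tractable when a fixed number of friendships is added. For vertex covers our results leave a gap: size two is tractable and size seven is \PLS-complete. We leave open the sizes three to six.

The friendship graphs in Theorem~\ref{t:apex} have pathwidth at most three and are not outerplanar. What is the complexity of \is\ for outerplanar friendship graphs, or for those of pathwidth two? Both of our reductions also rely on a player with many friends, who compares two entire cuts in a single move. We do not know whether \is\ is hard when the friendship graph has both bounded treewidth and bounded degree.

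Finally, the exponent of the running time in Theorem~\ref{t:blocks} grows with the cycle rank. It would be interesting to know whether the problem is fixed-parameter tractable in this parameter.

\end{document}
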